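# On the Limits of Implicit Regularization in Stochastic Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffled stochastic gradient descent (SGD) carries an implicit regularizer proportional to the learning rate. However, its derivation requires a whole epoch to act like one small step, and it does not say whether the resulting estimator is better. We remove this restriction for natural gradient descent and determine how much bias the regularizer can correct. In every regular, correctly specified parametric model, a finite learning rate multiplies the $O(1/N)$ bias of maximum likelihood by an explicit scalar which does not depend on the model. If $N$ examples are visited cyclically in small batches of size $B$, this scalar vanishes at a learning rate asymptotic to $(B/N)\ln 3$, so the optimizer performs Firth's bias correction implicitly. We prove two matching lower bounds. No data-independent order removes the bias at a smaller learning rate, and none improves on the remaining $O(N^{-2})$ bias. We also compute the effect on the test loss.

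## 1 Introduction

When the learning rate is very small, gradient methods on the log loss return the maximum likelihood estimator (MLE). This estimator has a bias of order $1/N$ on $N$ examples (Cox & Snell, 1968). Statisticians remove it by adding an explicit term to the gradient, which for logistic regression amounts to a Jeffreys prior (Firth, 1993; Kosmidis & Lunardon, 2024).

A finite learning rate also adds a term to the gradient. Building on Barrett & Dherin (2021), Smith et al. (2021) used backward error analysis to show that the mean iterate of shuffled SGD follows gradient flow on a loss which penalizes the minibatch gradient norms. Their expansion needs $m\epsilon\ll1$, where $\epsilon$ is the learning rate and $m$ is the number of batches per epoch. They name this as their main limitation, and they suggest extending the analysis to natural gradient descent (Amari, 1998).

In this work we show that for natural gradient descent the two added terms are proportional. The implicit term becomes as large as Firth's only when $m\epsilon$ is of order one, where the expansion is no longer valid. We therefore expand in the sampling noise instead, and keep the dependence on $\epsilon$, $m$ and the order of the batches exact.

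Several earlier works are close to ours. Roberts (2021) relates the implicit regularizer of SGD to the generalization gap. Beneventano (2023) computes the mean displacement of SGD over one epoch without assuming that $m\epsilon$ times the Hessian is small. Dieuleveut et al. (2020), Shaw & Whalley (2025) and Emmanouilidis et al. (2026) study the offset between constant step iterates and the minimizer, and seek to reduce it. Song et al. (2018) likewise correct the discretization error of natural gradients. Smith et al. (2018) obtain a Jeffreys prior in a diffusion approximation, after modifying the natural gradient step. To our knowledge, it has not been shown that the offset of the unmodified method cancels the statistical bias of the minimizer, or how far this cancellation can go.

**Main Result.** Let $z_1,\dots,z_N$ be independent samples from $p(z|\omega^*)$, with $\omega^*\in\mathbb R^d$. Let $F(\omega)$ be the Fisher matrix and $V(\omega;z)=F(\omega)^{-1}\nabla\log p(z|\omega)$. Write $N=mB$.

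An *order* is a sequence of batches $\mathcal B_0,\mathcal B_1,\dots$ of size $B$, in which the $m$ batches of each epoch partition the examples. It may be random, but it is independent of the data. The *cyclic* order repeats the first epoch. The *reversed* order runs each epoch backwards relative to the previous one (Smith et al., 2021; see also Rajput et al., 2021). *Random reshuffling* draws a new uniform ordered partition for each epoch. A hat with subscript $k$ denotes an average over $\mathcal B_k$. We study

$$\omega_{k+1}=\Pi\big(\omega_k+\epsilon\hat V_k(\omega_k)\big),\tag{1}$$

where $\Pi$ projects onto a fixed closed ball $\Omega$ with $\omega^*$ in its interior, and $\omega_0\in\Omega$ is fixed.

We assume the model is regular in the following sense. The function $\log p$ is smooth in $\omega$ near $\Omega$. The supremum over $\Omega$ of each of its derivatives has finite moments of every order, uniformly in $\omega^*$. The matrix $F$ is positive definite, and we may differentiate under the integral sign. Finally, $\Omega$ is small enough that

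$$\|\mathbb E\,V(\omega;z)+(\omega-\omega^*)\|\le\tfrac12\|\omega-\omega^*\|\qquad\text{for all }\omega,\omega^*\in\Omega.\tag{2}$$

Equation 6 below shows that every sufficiently small ball has this property.

We allow any $0<\epsilon\le1$ with $m\epsilon\le\tau_{\max}$, where $\tau_{\max}$ is an arbitrary constant. Error terms are uniform in $B$, $\epsilon$, the order and the step $n$, and locally uniform in $\omega^*$. "After burn-in" means $n\ge c\,\epsilon^{-1}\log N$ for a large constant $c$. An overline on a scalar sequence denotes its long-run average, $\bar a=\lim T^{-1}\sum_{k<T}\mathbb E(a_k)$, along any subsequence of $T$ on which all the limits we use exist. Let $b(\omega^*)/N$ be the leading bias of the MLE.

**Result 1.** *After burn-in,*

$$\mathbb E(\omega_n)=\omega^*+\rho_n\frac{b(\omega^*)}N+O(N^{-2}),\tag{3}$$

*where the scalar $\rho_n$ depends on neither the model nor its parameterization. For the cyclic order with $m\ge2$ and*

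$$(1-\epsilon)^{m-1}(3-\epsilon)=1,\tag{4}$$

*every iterate after burn-in has bias $O(N^{-2})$. The average of these iterates over one epoch also has the efficient covariance $F^{-1}/N+O(N^{-3/2})$.*

**Result 2.** *For every $m\ge2$, every $\epsilon$ and every order, $\bar\rho_{\rm cyclic}\le\bar\rho\le\bar\rho_{\rm reversed}$. No order has $\bar\rho=0$ at a learning rate below the root of Equation 4.*

As $m\to\infty$ with $\tau=m\epsilon=N\epsilon/B$ fixed, the values are as follows.

| Order | Limit of $\bar\rho$ | Vanishes at |
|---|---|---|
| Cyclic | $\dfrac{\tau}{e^\tau-1}-\dfrac\tau2$ | $\tau=\ln3\approx1.099$ |
| Random reshuffling | $\dfrac{1-e^{-\tau}}{\tau}-\dfrac\tau2$ | $\tau\approx1.176$ |
| Reversed | $\dfrac12+\dfrac{\tau}{e^{2\tau}-1}-\dfrac\tau2$ | $\tau\approx1.230$ |

Backward error analysis gives the common tangent $1-\tau$ of these curves. The lowest curve lies strictly above this tangent for $\tau>0$, so no order regularizes as strongly as the first order theory predicts.

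**Result 3.** *There is a one-dimensional model, with two fixed values of $\omega^*$, such that the following holds for all large $N$. For every $B$, $\epsilon$ and order, the long-run average bias has magnitude at least $1/(3N^2)$ at one of the two values.*

**Paper structure.** Section 2 proves Result 1 and evaluates the test loss. Section 3 compares orders and proves Result 2. Section 4 proves Result 3. The remainder estimates are in the appendices.

## 2 A Bias Analysis of Stochastic Natural Gradient Descent

We first identify the implicit regularizer in Section 2.1. We compute its exact strength in Section 2.2, and we turn to generalization in Section 2.3.

### 2.1 Backward Error Analysis and the Bias of Maximum Likelihood

One Euler step along $V$ differs from the exact flow by $-(\epsilon^2/2)(\nabla V)V$ at leading order. We therefore define

$$b(\omega)=\tfrac12\,\mathbb E_\omega\big((\nabla V)V\big).\tag{5}$$

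This is the bias coefficient of the MLE. To check this, write $\ell=\log p$, let subscripts on $\ell$ denote derivatives, let $F^{ac}$ denote the entries of $F^{-1}$, and sum over repeated indices. Differentiating $V=F^{-1}\nabla\ell$ gives $2b^r=F^{rs}F^{ac}\big(\mathbb E(\ell_{sa}\ell_c)-\partial_aF_{sc}\big)$. Since $-\partial_aF_{sc}=\mathbb E(\ell_{sac})+\mathbb E(\ell_{sc}\ell_a)$,

$$b^r=F^{rs}F^{ac}\big(\mathbb E(\ell_{sa}\ell_c)+\tfrac12\mathbb E(\ell_{sac})\big).$$

This is the formula of Cox & Snell (1968); see Amari (1985) for its geometric form. For exponential families in natural parameters, and for logistic regression, the first expectation vanishes and $b=-\frac12F^{-1}\nabla\log\det F$. We call these models *canonical*.

Natural gradients have one further property which drives our results. Differentiating $\mathbb E_\omega V(\omega;z)=0$ gives

$$\mathbb E_\omega(\nabla V)=-\mathbb E_\omega(V\nabla\ell^{\,T})=-I\qquad\text{for every }\omega.\tag{6}$$

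The right side is constant, so a second differentiation gives $\mathbb E(\partial_a\partial_cV)=-\mathbb E(\ell_c\,\partial_aV)$. At $\omega^*$, define

$$\xi=V(\omega^*;z),\qquad A=\nabla V(\omega^*;z)+I,\qquad Q=\mathbb E\,\nabla\nabla V(\omega^*;z).$$

Both $\xi$ and $A$ are centered, and $\xi$ has covariance $F^{-1}$. Contracting the second derivative identity with $F^{ac}$, we obtain

$$\mathbb E(A\xi)=2b,\qquad \tfrac12\mathbb E\,Q[\xi,\xi]=-b.\tag{7}$$

The following heuristic shows what to expect, although our proofs do not use it. The calculation of Smith et al. (2021), applied to Equation 1, adds $-(\epsilon/2m)\sum_k(\nabla\hat V_k)\hat V_k$ to the full batch flow. At the MLE, for large $m$, this is close to $-\epsilon b/B$. By Equation 6 the rest point moves by the same vector, which equals $-m\epsilon\,b/N$. This suggests $\rho\approx1-m\epsilon$.

### 2.2 The Mean Iterate at Finite Learning Rates

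Fix the order, and put $q=1-\epsilon$ and $\delta_k=\omega_k-\omega^*$. For any sequence, write

$$\langle a_k\rangle_n=\epsilon\sum_{k<n}q^{\,n-1-k}a_k .$$

Decompose $V(\omega^*+\delta;z)=-\delta+G(\delta)+\psi(\delta;z)$, where $\psi=V-\mathbb EV$ is the noise. By Equation 6, $G(\delta)=O(\|\delta\|^2)$.

We attach a formal variable $\theta$ to the noise and solve

$$\delta_n(\theta)=\big\langle G(\delta_k(\theta))+\theta\,\hat\psi_k(\delta_k(\theta))\big\rangle_n\tag{8}$$

as a power series $\delta_n(\theta)=\sum_{j\ge1}\theta^j\delta_n^{(j)}$. Each coefficient is determined by those of lower degree. Write $X=\mathcal O(a)$ if every $L^\nu$ norm of $X$ with $\nu<\infty$ is $O(a)$. In Appendix A we prove that, for each fixed $j$ and $L$, after burn-in,

$$\delta_n=\sum_{j\le L}\delta_n^{(j)}+\mathcal O\big(N^{-(L+1)/2}\big),\qquad \delta_n^{(j)}=\mathcal O(N^{-j/2}),\qquad \mathbb E\,\delta_n^{(j)}=O(N^{-\lceil j/2\rceil}).\tag{9}$$

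The first two coefficients are

$$\delta_n^{(1)}=\sum_iW_{n,i}\,\xi_i,\qquad \delta_n^{(2)}=\Big\langle\hat A_k\delta_k^{(1)}+\tfrac12Q\big[\delta_k^{(1)},\delta_k^{(1)}\big]\Big\rangle_n,\tag{10}$$

where $W_{n,i}=B^{-1}\langle\mathbf 1[i\in\mathcal B_k]\rangle_n$ is the weight of example $i$ in the current iterate. These weights sum to $1-q^n$. Define

$$s_k=\sum_{i\in\mathcal B_k}W_{k,i},\qquad v_k=B\sum_iW_{k,i}^2 .$$

Thus $s_k$ measures how much the iterate remembers of the batch it is about to see, and $v_k$ measures its variance.

We have $\mathbb E\,\delta_n^{(1)}=0$. By independence and Equation 7, the two terms inside $\delta_n^{(2)}$ have means $2s_kb/B$ and $-v_kb/B$. Equation 9 with $L=3$ now gives Equation 3, with

$$\rho_n=m\,\langle2s_k-v_k\rangle_n .\tag{11}$$

For a random order we take the expectation of the right side.

We can eliminate $v$ from the long-run average. Squaring the recursion $W_{k+1,i}=qW_{k,i}+(\epsilon/B)\mathbf 1[i\in\mathcal B_k]$ and summing over $i$ gives

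$$v_{k+1}=q^2v_k+2q\epsilon s_k+\epsilon^2.\tag{12}$$

Hence $(2-\epsilon)\bar v=2q\bar s+\epsilon$. Since $\bar\rho=m(2\bar s-\bar v)$, we conclude that

$$\bar\rho=\frac{m(2\bar s-\epsilon)}{2-\epsilon},\qquad \bar v=\epsilon+\frac{q\bar\rho}m .\tag{13}$$

The cyclic and reshuffled orders extend naturally to negative times. This extension changes $W_{k,i}$ by $O(q^k/N)$, by Equation 14 below. After burn-in it therefore changes $\rho_n$ by $O(N^{-2})$. With the extension, $\rho_n$ is periodic for random reshuffling and constant for the cyclic order.

For the cyclic order, $s_k=\epsilon q^{m-1}/(1-q^m)$. The condition $2\bar s=\epsilon$ becomes $q^{m-1}(2+q)=1$, which is Equation 4. It has a unique root in $(0,1)$. At this root $q^{m-1}\ge1/3$, so $m\epsilon\le1+\ln3$ is bounded as required.

Finally, for the cyclic order each extended weight averages to $1/N$ over an epoch. The epoch average of $\delta_n$ is therefore $N^{-1}\sum_i\xi_i+\mathcal O(1/N)$, which gives the stated covariance. This proves Result 1.

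We record one bound for later use. The $j$-th most recent visit to an example, for $j\ge2$, is separated from the latest visit by $j-2$ full epochs. Therefore, for every order,

$$W_{n,i}\le\frac\epsilon B\Big(1+\frac q{1-q^m}\Big)\le\frac{1+2m\epsilon}N .\tag{14}$$

#### Remarks on the Analysis

Minibatches are necessary. If $m=1$ then $\bar s=1$, and $\bar\rho=1$ at every learning rate. Two batches already suffice, with $\epsilon=2-\sqrt2$. The root of Equation 4 has $N\epsilon/B\approx1.17$ for $m=2$ and $1.15$ for $m=3$, and this ratio tends to $\ln 3$. We thus obtain a linear scaling rule with an explicit constant.

It also matters that the Fisher matrix follows the iterate. Suppose we freeze it at $F(\omega^*)$, which gives plain SGD whenever $F(\omega^*)$ is a multiple of the identity. Appendix A still applies on a small enough ball. For canonical models, Equation 7 is replaced by $\mathbb E(A\xi)=0$ and $\frac12\mathbb E\,Q[\xi,\xi]=b$. The long-run bias is then $m\bar v\,b/N+O(N^{-2})$. By Cauchy–Schwarz,

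$$m\bar v\ge1.\tag{15}$$

With the frozen preconditioner, no learning rate and no order reduces the leading bias of a canonical model.

### 2.3 An Evaluation of the Test Loss

Let $R(\omega)=\mathrm{KL}\big(p(\cdot|\omega^*)\,\|\,p(\cdot|\omega)\big)$ be the excess test loss. As in Smith et al. (2021), we consider the mean iterate under random reshuffling. Let $\omega_{\rm av}$ be the average of $\omega_n$ over the shuffles and over one epoch after burn-in, with the data held fixed. In Appendix B we prove

$$\mathbb E\,R(\omega_{\rm av})=R_N+\frac{\frac12\bar\rho^{\,2}\,b^TFb+\bar\rho\,\kappa}{N^2}+o(N^{-2}),\qquad \kappa=\operatorname{div}b+\tfrac12F^{ac}b^r\,\partial_a\partial_c\partial_rR .\tag{16}$$

All terms are evaluated at $\omega^*$, and $R_N$ does not depend on $\epsilon$ or $B$. Expansions of this type are classical for explicitly corrected estimators (Efron, 1975; Komaki, 1996). Equation 16 shows that the learning rate enters only through $\bar\rho$. For canonical models $\nabla\nabla R=F$, so $\kappa=\operatorname{div}b-b^TFb$.

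**Gaussian precision:** Let $z\sim\mathcal N(0,\Lambda^{-1})$ in dimension $D$, with parameter $\Lambda$. Then $V=\Lambda-\Lambda zz^T\Lambda$ and $b=(D+1)\Lambda$. Both $\operatorname{div}b$ and $b^TFb$ equal $D(D+1)^2/2$, so $\kappa=0$. To this order, the test loss is minimized at $\bar\rho=0$, which for small batches means $\epsilon\approx1.176\,B/N$. The gain over full batch training is $D(D+1)^2/(4N^2)$.

**A coin:** For a Bernoulli variable parameterized by its logit, $b'=1+2Fb^2$, so $\kappa=1+Fb^2$. Relative to full batch training, the test loss changes at leading order by

$$(\bar\rho-1)\Big(1+\tfrac12(\bar\rho+3)Fb^2\Big)N^{-2}.$$

This is negative for every true parameter whenever $-3\le\bar\rho<1$.

## 3 Implicit Regularization and the Order of the Minibatches

By Equation 13, $\bar\rho$ increases with $\bar s$. We will show that every order satisfies

$$\frac{\epsilon q^{m-1}}{1-q^m}\;\le\;\bar s\;\le\;\frac{\epsilon q^{2m-1}}{1-q^{2m}}+\frac1{m(2-\epsilon)},\tag{17}$$

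with equality on the left for the cyclic order and on the right for the reversed order.

If $\epsilon=1$, then $s_k$ is the fraction of $\mathcal B_k$ shared with $\mathcal B_{k-1}$. This vanishes except at the start of an epoch, and the claim $0\le\bar s\le1/m$ is immediate. Assume now that $q>0$, and put $r=q^m$.

Let $\pi_t(i)\in\{0,\dots,m-1\}$ be the position of example $i$ in epoch $t$. Define vectors $f_t(i)=q^{-\pi_t(i)}$ and $g_t(i)=q^{\pi_t(i)}$, with inner product $(f,g)=N^{-1}\sum_if(i)g(i)$. Every position holds $B$ examples, so their norms do not depend on $t$ or on the order:

$$\|g\|^2=\frac{1-r^2}{m(1-q^2)},\qquad \|f\|=q^{1-m}\|g\|.$$

By the definition of the weights, the average of $s_k$ over epoch $t$ is

$$\frac\epsilon q\,(g_t,h_t),\qquad\text{where } h_t=\sum_{l=1}^tr^lf_{t-l}.\tag{18}$$

**The strongest regularization:** The exponent $\pi_t(i)-\pi_{t-l}(i)$ averages to zero over $i$. By Jensen's inequality $(g_t,f_{t-l})\ge1$, with equality for the cyclic order. Summing over $l$ gives the left side of Equation 17.

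**The weakest regularization:** The lags cannot all be maximized at once, so we treat them together, using the energy identity of an all-pass filter. Put $u_t=(r^{-1}-r)h_t-rf_t$. Since $h_{t+1}=r(h_t+f_t)$, expanding the squares gives

$$\|f_t\|^2-\|u_t\|^2=(r^{-2}-1)\big(\|h_{t+1}\|^2-\|h_t\|^2\big).$$

As $h_0=0$, we have $\sum_{t<T}\|u_t\|^2\le T\|f\|^2$. Using $(g_t,f_t)=1$ and Cauchy–Schwarz,

$$\frac1T\sum_{t<T}(g_t,h_t)=\frac1T\sum_{t<T}\frac{r^2+r\,(g_t,u_t)}{1-r^2}\le\frac{r^2+r\|f\|\|g\|}{1-r^2}.$$

Substituting the norms gives the right side of Equation 17. For the reversed order, $(g_t,f_{t-l})$ equals $1$ for even $l$ and $\|f\|\|g\|$ for odd $l$. The bound is therefore attained.

After division by $\epsilon$, both sides of Equation 17 are strictly decreasing in $\epsilon$. Below the root of Equation 4, every order thus has $\bar s>\epsilon/2$ and $\bar\rho>0$. This proves Result 2.

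For random reshuffling the epochs are independent, so $\mathbb E(g_t,f_{t-l})=q^{1-m}(1-r)^2/(m\epsilon)^2$. This gives $\bar s=(1-q^m)/(m^2\epsilon)$. Inserting the three values of $\bar s$ into Equation 13 and letting $m\to\infty$ yields the table in Section 1. Note that the "temperature" $\epsilon/B$ does not determine even the sign of the bias. At $\tau=1.15$, the cyclic and reversed orders have biases of opposite sign.

## 4 Finite Learning Rates and the Second Order Bias

The condition $\bar\rho=0$ is a single constraint, and it leaves much freedom in the order. One might hope to use this freedom to cancel the next term of the bias. We now show that this is impossible.

Let $z\sim\mathcal N(\mu,1)$, parameterized by $\omega=\mu+\mu^4$ on a small interval around zero. Then $V=(1+4\mu^3)(z-\mu)$ and $b=6\mu^2$. Our two parameter values are zero and any fixed nonzero interior point. If $|\bar\rho|>0.01$, Equation 3 gives a bias of order $1/N$ at the nonzero point. We may therefore assume $|\bar\rho|\le0.01$ and take $\omega^*=0$.

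Here $G(\delta)=-3\delta^4+O(\delta^7)$ and $\psi(\delta;z)=z\,(1+4\delta^3+O(\delta^6))$. Equation 8 gives $\delta^{(2)}=\delta^{(3)}=0$ and

$$\delta_n^{(4)}=\big\langle4\hat z_k(\delta_k^{(1)})^3-3(\delta_k^{(1)})^4\big\rangle_n .$$

Given the order, $\hat z_k$ and $\delta_k^{(1)}$ are jointly Gaussian with covariance $s_k/B$, and $\delta_k^{(1)}$ has variance $v_k/B$. By Equation 9 with $L=5$, the long-run bias is

$$\frac{3m^2}{N^2}\;\overline{v(4s-3v)}+O(N^{-3}).\tag{19}$$

Equations 13 and 15 give $m\epsilon\ge0.99$. It therefore suffices to prove

$$\overline{v(4s-3v)}\le-0.14\,\epsilon^2,\tag{20}$$

since Equation 19 is then at most $-0.41N^{-2}+O(N^{-3})$.

If $\epsilon=1$, then $v_k=1$ for $k\ge1$. The left side of Equation 20 equals $-1+2\bar\rho/m$, and we are done.

Otherwise, multiply Equation 12 by $v_k$ and average. Using $v_kv_{k+1}\le(v_k^2+v_{k+1}^2)/2$, we find $2q\,\overline{sv}\le(2-\epsilon)\overline{v^2}-\epsilon\bar v$. Write $v_k=\epsilon(1+qx_k)$. Then

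$$\overline{v(4s-3v)}\le\frac{(1+\epsilon)\overline{v^2}-2\epsilon\bar v}{q}=\epsilon^2\Big(-1+2\epsilon\bar x+q(2-q)\,\overline{x^2}\Big).\tag{21}$$

By Equation 13, $\bar x=\bar\rho/(m\epsilon)$. Hence $|\bar x|\le0.011$ and $\bar s/\epsilon\le0.511$. The second order bias can thus vanish only if $v_k$ fluctuates strongly, and sampling each example once per epoch prevents this.

Indeed, Equation 12 gives $v_k\ge\epsilon(1-q^{2k})/(1+q)$, while Equation 14 gives $v_k\le B\max_iW_{k,i}\le\epsilon\big(1+q/(1-r)\big)$. So, as $k\to\infty$,

$$-\alpha-o(1)\le x_k\le\beta,\qquad \alpha=\frac1{1+q},\qquad\beta=\frac1{1-r}.$$

Averaging $(x_k+\alpha)(\beta-x_k)$ yields $\overline{x^2}\le\alpha\beta+(\beta-\alpha)\bar x$. The left side of Equation 17 implies $\beta\le1+\bar s/\epsilon\le1.52$. Also $q(2-q)\alpha\le4-2\sqrt3<0.54$. The bracket in Equation 21 is therefore at most

$$-1+0.54\times1.52+(2+1.52)\times0.011<-0.14 .$$

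This establishes Equation 20 and proves Result 3.

## 5 Discussion

For natural gradient descent, the implicit regularizer of shuffling is Firth's bias correction, with a strength set by the learning rate and the order. A constant learning rate can remove the first order of bias in every regular model, but it cannot always remove the second. The cyclic and reversed orders, which both appear in Smith et al. (2021), are the two extremes among all data-independent orders.

Our results are classical asymptotics. The dimension is fixed, the model is correctly specified, and the iterates are confined to a fixed small ball. We also use the exact Fisher matrix, which in supervised learning requires the input distribution. In this setting the gain in test loss is of order $N^{-2}$, and we do not claim that it explains the gains observed in deep networks. Our lower bounds concern long-run averages at a constant learning rate. Whether learning rate schedules or data-dependent orders can cancel higher orders of bias remains open.

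## A The expansion in the sampling noise

We prove Equation 9 for a fixed order. By Hölder's inequality, bounds of type $\mathcal O$ multiply without any independence assumption.

**The coefficients.** A *form of degree $j$* is a sum

$$\sum_{i_1,\dots,i_j}c_{i_1\dots i_j}\,\phi_1(z_{i_1})\cdots\phi_j(z_{i_j}),\qquad |c_{i_1\dots i_j}|=O(N^{-j}).$$

Here the $c$ are deterministic, and each $\phi$ is a coordinate of a Taylor coefficient of $\psi$ at zero. Each $\phi$ is centered and has all moments. We claim that each coordinate of $\delta_n^{(j)}$ is a sum of boundedly many forms of degree $j$.

We argue by induction, using Equation 8. The function $G$ contributes products of lower coefficients with total degree $j$. These are forms, and the average $\langle\cdot\rangle_n$ preserves the bound on $c$.

The noise contributes terms $\hat\phi_k$ times a form of degree $j-1$. After averaging, the coefficient of a tuple whose new index is $i$ is at most $W_{n,i}\,O(N^{1-j})$. This is $O(N^{-j})$ by Equation 14. Only boundedly many tuples $(\phi_1,\dots,\phi_j)$ occur, so the claim follows.

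Now expand the $\nu$-th power of a form, for an integer $\nu$. A term has mean zero unless every index occurs at least twice. There are $O(N^{\lfloor j\nu/2\rfloor})$ such tuples, each contributing $O(N^{-j\nu})$. Taking $\nu$ even, and then $\nu=1$, gives the last two statements of Equation 9.

**Summation by parts.** Let $\phi(x;z)$ be centered for each $x\in\Omega-\omega^*$, and suppose its $C^2$ norm has all moments. Let $[k_0,k_1]$ be a range of steps within one epoch, and let $|c_k|\le1$ be deterministic. Put $\Phi_k=m^{-1}\sum_{l=k}^{k_1}c_l\hat\phi_l$.

This is $N^{-1}$ times a sum of at most $N$ independent centered functions. Its derivatives of order at most two are therefore $\mathcal O(N^{-1/2})$ at each point. Integrating over the ball and applying the Sobolev embedding with an exponent $\nu>d$ gives $\|\Phi_k\|_{C^1}=\mathcal O(N^{-1/2})$. The same argument gives $\sup\|\hat\phi_k\|=\mathcal O(B^{-1/2})$.

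For any random points $x_k$ in the ball,

$$\frac1m\sum_{k=k_0}^{k_1}c_k\hat\phi_k(x_k)=\Phi_{k_0}(x_{k_0})+\sum_{k=k_0+1}^{k_1}\big(\Phi_k(x_k)-\Phi_k(x_{k-1})\big).$$

If $x_k-x_{k-1}=\mathcal O(\epsilon)$, this is $\mathcal O(N^{-1/2})$, because $m\epsilon$ is bounded.

Next let $0\le\lambda\le1-\epsilon/2$, and split an arbitrary range $[n_0,n)$ into epochs. The largest values of $\lambda^{n-1-k}$ on the pieces sum to at most $1+1/(1-\lambda^m)=O(1/(m\epsilon))$. Therefore

$$\epsilon\sum_{n_0\le k<n}\lambda^{n-1-k}\hat\phi_k(x_k)=\mathcal O(N^{-1/2}).\tag{22}$$

For the linear function $\phi=Ax$, the same identity holds on all of $\mathbb R^d$. If $x_k=\mathcal O(\eta)$ and $x_k-x_{k-1}=\mathcal O(\epsilon\eta)$ on the range, it gives

$$\epsilon\sum_{n_0\le k<n}\lambda^{n-1-k}\hat A_kx_k=\mathcal O(\eta N^{-1/2}).\tag{23}$$

**Localization.** Projection is nonexpansive, so $\delta_{k+1}-\delta_k=\mathcal O(\epsilon)$. Put $H(x)=qx+\epsilon G(x)$ and $\lambda=1-\epsilon/2$. By Equation 2, $\|H(x)\|\le\lambda\|x\|$. Hence

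$$\|\delta_{k+1}\|^2\le\lambda\|\delta_k\|^2+2\epsilon\,H(\delta_k)\cdot\hat\psi_k(\delta_k)+\epsilon^2\sup\|\hat\psi_k\|^2 .$$

The last term is $\mathcal O(\epsilon^2/B)=\mathcal O(\epsilon/N)$. We unroll this inequality and apply Equation 22 with $\phi=H\cdot\psi$. This shows that $\delta_n=\mathcal O(N^{-1/4})$ after burn-in.

The unprojected displacement $H(\delta_n)+\epsilon\hat\psi_n(\delta_n)$ obeys the same bound. By Markov's inequality, the projection is active with probability $O(N^{-a})$ for every $a$. It moves the iterate by at most $\epsilon\|\hat V_n(\omega_n)\|$. Its contribution to a step is therefore $\mathcal O(\epsilon N^{-a})$ for every $a$.

**The remainder.** Take $J=2L+2$, and let $P_k$ be the Taylor polynomial of degree $J$ of $G+\hat\psi_k$ at zero. Its coefficients are $\mathcal O(1)$, and its linear part is $\hat A_k$. After burn-in, both $\delta_k$ and $\sum_{j\le J}\delta_k^{(j)}$ satisfy

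$$x_{k+1}=qx_k+\epsilon P_k(x_k)+\mathcal O(\epsilon N^{-J/4}).$$

For $\delta_k$, this follows from Taylor's theorem and localization. For the truncated series, each omitted term is $\epsilon$ times an $\mathcal O(1)$ coefficient times a product of the $\delta_k^{(j)}$ of total degree at least $J$.

Both sequences are $\mathcal O(N^{-1/4})$. Their difference $\Delta_k$ therefore obeys

$$\Delta_{k+1}=q\Delta_k+\epsilon\hat A_k\Delta_k+\epsilon\zeta_k,\qquad \|\zeta_k\|\le\mathcal O(N^{-1/4})\|\Delta_k\|+\mathcal O(N^{-J/4}).$$

Suppose $\Delta_k=\mathcal O(\eta)$ for all $k\ge n_0$, where $\eta=N^{-j/4}$ and $j<J$. We know this for $j=1$. Then $\zeta_k=\mathcal O(\eta N^{-1/4})$ and $\Delta_{k+1}-\Delta_k=\mathcal O(\epsilon\eta)$. Unrolling and applying Equation 23 with $\lambda=q$,

$$\Delta_n=q^{\,n-n_0}\Delta_{n_0}+\mathcal O(\eta N^{-1/4}).$$

After another $\lceil\epsilon^{-1}\log N\rceil$ steps, the hypothesis holds with $j+1$ in place of $j$. Repeating this $J-1$ times gives $\Delta_n=\mathcal O(N^{-(L+1)/2})$. The coefficients with $L<j\le J$ obey the same bound, which completes the proof of Equation 9.

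## B The test loss of the mean iterate

We prove Equation 16. Put $X=N^{-1}\sum_i\xi_i$ and $Y=\omega_{\rm av}-\omega^*-X$.

Average Equation 10 over the shuffles and over one epoch. The resulting coefficients are invariant under permutations of the examples. The linear term becomes $X$, up to a negligible error from burn-in.

The quadratic term consists of two double sums, over $A_i\xi_j$ and over $\frac12Q[\xi_i,\xi_j]$. In each, the coefficients are $O(N^{-2})$ and sum to $1+O(1/N)$. The off-diagonal coefficients are therefore all $N^{-2}+O(N^{-3})$. The diagonal terms are independent across examples. They carry the whole mean, which we computed in Section 2.2, and their sum fluctuates by $\mathcal O(N^{-3/2})$. By Equation 9,

$$Y=U+\frac{\bar\rho\,b}N+\mathcal O(N^{-3/2}),\qquad U=\frac1{N^2}\sum_{i\ne j}\Big(A_i\xi_j+\tfrac12Q[\xi_i,\xi_j]\Big).\tag{24}$$

The term $U=\mathcal O(1/N)$ is centered and does not depend on $\epsilon$ or $B$.

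Let $R_4$ be the quartic Taylor polynomial of $R(\omega^*+\cdot)$. Since $\nabla R=0$ and $\nabla\nabla R=F$ at $\omega^*$,

$$R(\omega_{\rm av})=R_4(X)+X^TFY+\tfrac12Y^TFY+\tfrac12\nabla^3R[X,X,Y]+\mathcal O(N^{-5/2}).$$

We insert Equation 24 into the last two explicit terms, and collect in $R_N$ all expectations which involve only $X$ and $U$. This produces every term of Equation 16 except the divergence. It remains to show that

$$\mathbb E(X^TFY)=\bar\rho\,N^{-2}\operatorname{div}b+o(N^{-2}).\tag{25}$$

The estimator $\omega_{\rm av}$ is a bounded function of the data which does not involve $\omega^*$. Let $M(\omega^*)$ be its mean, and let $p_N$ be the density of the whole sample. The score of the sample is $NFX$, so

$$\operatorname{div}M=N\,\mathbb E\big(X^TF(X+Y)\big)=d+N\,\mathbb E(X^TFY).\tag{26}$$

By Equation 3, the function $\gamma(\omega^*)=M(\omega^*)-\omega^*-\bar\rho\,b(\omega^*)/N$ is $O(N^{-2})$, locally uniformly. We need a bound on its derivative, which we obtain by interpolation.

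We have $\nabla^4M=\mathbb E\big((X+Y)\,\nabla^4p_N/p_N\big)$. The first derivative of $\log p_N$ is $\mathcal O(N^{1/2})$ and its higher derivatives are $\mathcal O(N)$, so $\nabla^4p_N/p_N=\mathcal O(N^2)$. Hence $\nabla^4\gamma=O(N^{3/2})$. A four-point difference formula with spacing $\eta$ now gives

$$\|\nabla\gamma\|=O\big(N^{-2}\eta^{-1}+N^{3/2}\eta^3\big).$$

Choosing $\eta=N^{-7/8}$ makes this $O(N^{-9/8})$. Therefore $\operatorname{div}M=d+\bar\rho\,N^{-1}\operatorname{div}b+O(N^{-9/8})$. Comparison with Equation 26 proves Equation 25, and hence Equation 16.
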